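# Faster Polynomial-Time Estimation of Bivariate Isotonic Matrices with Two Unknown Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking from pairwise comparisons and in crowd-labeling, one observes noisy entries of a matrix that becomes monotone once its rows and columns are suitably reordered. For an $n\times n$ matrix and $n^2$ observations, the minimax rate in normalized squared Frobenius error is $n^{-1}$ up to logarithmic factors, while the best published polynomial-time rate is $n^{-5/6}$. We give a polynomial-time estimator with rate $n^{-60/61+o(1)}$. For a general sample size $N$, it attains the minimax rate up to a factor $n^{o(1)}$ unless $n^{13/7}<N<n^{80/39}$.

## 1 Introduction

Permutation-based models replace the parametric assumptions of classical ranking and crowd-labeling by a shape constraint: the matrix of success probabilities is monotone along unknown orderings of its rows and columns [Cha15, SBGW17]. This flexibility costs little statistically. The difficulty is computational, since the known minimax estimators search over permutations.

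**Related work.** For $n\times n$ matrices and $N=n^2$ observations, Shah et al. [SBGW17] established the minimax rate $\widetilde\Theta(n^{-1})$ and the efficient rate $\widetilde O(n^{-1/2})$. Mao, Pananjady and Wainwright [MPW20, Theorem 3.5] obtained $\widetilde O((n/N)^{3/4}+N^{-1/2})$ by two-dimensional sorting, which is optimal once $N\ge n^3$.

Liu and Moitra [LM20] reached $n^{-5/6+o(1)}$ with $n^{o(1)}$ observations per entry. Pilliat, Carpentier and Verzelen [PCV24] estimated both permutations at rate $\widetilde O((n/N)^{5/6})$ in the partially observed regime, and their bounds give optimal matrix estimation once $N\ge n^{5/2}$. These are the best published guarantees that we know for the full class.

No polynomial gap remains if one permutation is known [LM20, PCV23], or if the matrix takes a bounded number of values [GCV24]. See also [CV25] for a recent account of computational questions in ranking.

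**Contributions.** We reduce the ratio between the polynomial-time rate and the minimax rate at $N=n^2$ from $n^{1/6}$ to $n^{1/61+o(1)}$. We also lower the sample size above which the two rates agree from $n^{5/2}$ to $n^{80/39}\approx n^{2.05}$.

Several ingredients come from earlier work:

- Partial row sums and the final isotonic projection are from [MPW20].
- Hierarchical splitting by spectral tests on regions of high variation is from [LM20, PCV23, PCV24]. A related localization along level sets appears in [GCV24].
- Compressing tensor powers one factor at a time is due to Li and Liu [LL22], who used it for Gaussian mixtures.

We add rank bounds for tensor powers of ordered vectors, and a convex program that pools second moments over many blocks of the matrix.

**Organization.** Section 2 defines the problem. Section 3 presents the algorithm and its guarantee, and Section 4 lists open questions. The proofs are in Appendix A.

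**Notation.** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $s_k$ for the $k$-th singular value. The relation $\le$ between arrays is entrywise, and $\preceq$ is the semidefinite order. A *chain* is a sequence of vectors $x_1\le x_2\le\cdots$. A number is *dyadic* if it is a power of two. The average of $M$ over $I\times J$ is $\bar M_{IJ}$. The *scatter* of a collection of numbers or vectors is the sum of their squared distances to their mean.

Throughout, $n$ is large, $C$ denotes a constant that may change from line to line, and
$$p=\lceil\log\log n\rceil,\qquad T=\lceil n^{1/p^3}\rceil,\qquad \Lambda=n^{1/p}.$$
We write $A\lesssim B$ if $A\le\Lambda^CB$. This hides only factors $n^{o(1)}$, and in particular $T^{Cp^2}\lesssim1$.

## 2 Background and problem setup

### 2.1 Matrix model

Let $\mathbb C_{\sf BISO}$ be the set of matrices in $[0,1]^{n\times n}$ with non-decreasing rows and columns. Let $\mathbb C^{\sf r,c}_{\sf Perm}$ be the set of all their row and column permutations. It contains the strongly stochastically transitive (SST) matrices.

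### 2.2 Observation model and error metric

We use the model of [MPW20]. A $\mathsf{Poi}(N)$ number of locations is drawn uniformly with replacement. At each, we observe the entry of $M^*\in\mathbb C^{\sf r,c}_{\sf Perm}$ plus independent centered noise $z$, whose law may depend on the location. We assume $\mathbb Ee^{sz}\le e^{\zeta^2s^2}$ for $|s|\le1/\zeta$, where $\zeta\ge1$ is a known constant. This covers Gaussian and Bernoulli observations.

We write $\lambda_0=N/n^2$ and measure error by $\mathcal F(M^*,\widehat M)=n^{-2}\|\widehat M-M^*\|_F^2$.

## 3 Main results

### 3.1 Statistical limits

For Gaussian or Bernoulli noise and $n\le N\le n^4$, the minimax risk is $n/N+N^{-1/2}$ up to logarithmic factors [MPW20, Theorem 3.1]. Outside this range trivial estimators are optimal, so we assume $n\le N\le n^4$.

### 3.2 An efficient algorithm

Divide the observations at random into $T$ batches, and put $\lambda=\lambda_0/(T\zeta^2)$. Summing a batch at each entry and dividing by $\lambda_0/T$ gives a matrix $Y$ with independent entries and mean $M^*$.

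Disjoint column sets of size at most $b$, with $\lambda b\ge1$, define a *feature map*. It assigns to row $i$ the vector $\mu_i$ with one coordinate $\sqrt{\lambda/b}\sum_{c\in J}M^*_{ic}$ for each set $J$. The observed version $y_i$ replaces $M^*$ by $Y$ and adds a standard Gaussian vector.

Each use of $Y$ or $y_i$ draws a new batch, shared by computations done in parallel. To *estimate a Gram matrix* $\sum_i\mu_i\mu_i^\top$ means to symmetrize $\sum_iy_iy_i'^\top$, formed from two independent copies.

The algorithm partitions the rows into *cells* and groups the cells into ordered lists called *classes*. It does the same for the columns. A *family of size $a$*, for dyadic $a$, consists of the cells of one class with cardinality in $(a/2,a]$.

**Algorithm 1 (split and peel)**

- Step 1: Start with one row cell and one column cell. Perform $2p^3+1$ *rounds*, each consisting of Steps 2 and 3.
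- Step 2: Split all cells by Subroutine 1. Call a sub-cell $I'\subseteq I$ *large* if $|I'|>|I|/T$.
- Step 3: Remove rows and columns from the large sub-cells by Subroutine 2. The removed part of each sub-cell becomes a cell. Each class is divided into two classes, one holding the removed parts.
- Step 4: For each pair of a row class and a column class, order the submatrix by cells, breaking ties arbitrarily. Project the corresponding part of $Y$ onto the bivariate isotonic matrices. If both sides of the submatrix are shorter than $\log n$, clip $Y$ to $[0,1]$ instead. Return the assembled matrix $\widehat M$.

#### 3.2.1 Splitting

Below, $h\le1$ is dyadic and $H=1/h$. Cells and families are those at the start of the round.

**Subroutine 1 (splitting; stated for rows)**

- Step 1: Take a row cell $I$ in a family of size $a$, a column family of size $b$, and dyadic $\ell\le2n$ and $h$. Call this choice *admissible* if $\lambda\ell b\ge1$ and $\lambda a\ell bh^2\ge T^3$. For each admissible choice, cut the column family into consecutive *runs* $\mathcal B_1,\mathcal B_2,\dots$ of $\ell$ cells, the last possibly shorter. *Mark* the first and last four runs, and each other run with
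$$\bar Y_{I\mathcal B_{g+3}}-\bar Y_{I\mathcal B_{g-3}}\ge h/(16T).$$
The marked runs define a feature map on $I$, with $\ell b$ in place of $b$. A row cell and a column cell are *linked at level $h$* if each is marked for the other with $\ell=1$.
- Step 2: For each current piece of $I$ and each feature map, estimate the centered Gram matrix and take its top $T$ unit eigenvectors. When $\ell=1$, also take the normalized indicator of the linked cells. Replace these vectors by their entrywise absolute values. The *score* of a row is the sum of their inner products with its observed features.
- Step 3: Split each piece by placing the scores in bins of width $2T^3$. Divide each class into two according to the parity of the bin.
- Step 4: Repeat Steps 2 and 3 a total of $Cp^3$ times.

#### 3.2.2 Peeling

After splitting, the remaining error comes from small corners of blocks. A corner involves too few rows to appear in the leading eigenvectors. Peeling removes such rows.

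Let $\tau=T^{C_0}$ for a large constant $C_0$. Rows and columns not yet removed are *survivors*.

**Subroutine 2 (peeling)**

For each pair of families, of sizes $a$ and $b$, perform $\lceil\log^2n\rceil$ *epochs*. An epoch goes through all dyadic $H\le\min(a,b)$. For each $H$, let $\mathcal E$ be the bipartite graph joining large sub-cells whose parents are linked at level $h$. Repeat the following *layer* until $\mathcal E$ is empty.

- Step 1: Put $W=ab|\mathcal E|/n$, $K=\lceil W/b\rceil$ and $K'=\lceil W/a\rceil$. Distribute the edges at each row sub-cell among as few copies of it as possible, with at most $K$ edges per copy. Call the copies *nodes*. Do the same for columns with $K'$.
- Step 2: The neighbors of a row node define a feature map, padded with zeros to dimension $K$. Center it, for the rest of the layer, by subtracting an observed average over the whole sub-cell. Let $g_0=K^{-1/2}(1,\dots,1)^\top$. Remove row $i$ if $\langle g_0,y_i\rangle$ or a coordinate of $y_i$ exceeds $2\tau$ in absolute value. Then clear $\mathbb R^K$ twice by Subroutine 3. Do the same at the column nodes.
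- Step 3: Perform $\lceil\log^2n\rceil$ *passes* on the row nodes, and then as many on the column nodes. A pass has three parts.
  1. Run Subroutine 4 with weights $g_0$, obtaining a basis $o_1,\dots,o_K$ at each node. Set $o_j=0$ for $j>K$.
  2. *Defer* an edge if, for some dyadic $j\le2K$, its row in $[o_1\cdots o_j]$ has squared norm above $\Lambda j/K$. Let $\Delta$ be the diagonal indicator of the edges not yet deferred in this layer. For each dyadic $j\le2K$, run Subroutine 4 with weights $\Delta[o_1\cdots o_j]$.
  3. For each dyadic $k\le 2K$, clear $V_k^{(1)}=\operatorname{span}(o_1,\dots,o_k)$. Also clear the span $V_k^{(2)}$ of the first $k$ vectors of all the bases from part 2.
- Step 4: Replace $\mathcal E$ by the set of deferred edges.

**Subroutine 3 (clearing a subspace $V$ at a node)**

- Step 1: Estimate the Gram matrix of the survivors' features projected on $V$. For dyadic $k$, *band $k$* is the span of its eigenvectors numbered $k,\dots,2k-1$.
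- Step 2: For each band and each dyadic $R\le n$, let the rows of $A_1$ be the eigenvectors of the band. For $l=2,\dots,p^2$, do the following.
  1. Put $A=A_{l-1}\otimes A_1$, and let $R'$ be its number of rows. Let $\Psi_i=A\mu_i^{\otimes l}$, with observed version $\widehat\Psi_i=A(y_i^{(1)}\otimes\cdots\otimes y_i^{(l)})$.
  2. Draw $\lceil e^{p^3}\rceil$ independent copies of $\langle\widehat\Psi_i,\widehat\Psi_i'\rangle$. Remove $i$ if one exceeds $\tau^{3l}\sqrt{R'}$ in absolute value.
  3. Estimate the Gram matrix of the surviving $\Psi_i$. Let $A_l$ be $A$ followed by taking coordinates along the top $R$ eigenvectors.

**Subroutine 4 (pooling)**

The input is a $K\times j$ weight matrix $\Omega_I$ at each row node $I$. Its row for the edge $(I,J)$ is $\Omega_I(J)$.

- Step 1: At each row node, draw the survivors' $y_i$ and subtract their mean to obtain $\tilde y_i$. For a column node $J$ and a surviving column $c\in J$, define $Z_c\in\bigoplus_I\mathbb R^K\otimes\mathbb R^j$. Its $I$-th block is zero unless $(I,J)$ is an edge, in which case it is
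$$z_{Ic}\otimes\Omega_I(J),\qquad z_{Ic}=\sqrt{\lambda/(ab)}\sum_iM^*_{ic}\tilde y_i .$$
Let $\Gamma=\sum_{J,c}Z_cZ_c^\top$. This Gram matrix is estimated by replacing $M^*$ with independent copies of $Y$, keeping $\tilde y$ fixed.
- Step 2: Start with $V_I=\{0\}$. For $\gamma=n^C,n^C/2,\dots$, down to $n^{-C}$, let $\Pi$ be the projection onto $\bigoplus_IV_I^\perp\otimes\mathbb R^j$. Draw a new estimate $\widehat\Gamma$ and solve
$$\min_{B_I\succeq0}\ \sum_I(\operatorname{tr}B_I)^4\quad\text{subject to}\quad\Pi\widehat\Gamma\Pi\preceq\bigoplus_IB_I\otimes\mathrm{Id}+\frac\gamma{10}\mathrm{Id}.$$
Add to $V_I$ the eigenvectors of $B_I$ with eigenvalue above $\gamma/10$.
- Step 3: At each node, return an orthonormal basis of $\mathbb R^K$ whose initial segments span the successive spaces $V_I$.

The maps $A_l$ are stored as compositions of matrices of polynomial size, and they are applied only to product tensors. The convex programs have polynomial size and need only inverse-polynomial accuracy. Thus the running time is bounded by a fixed polynomial in $n$.

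**Theorem 3.1.** *Let $n\le N\le n^4$. For every $M^*\in\mathbb C^{\sf r,c}_{\sf Perm}$, with probability at least $1-n^{-10}$, Algorithm 1 satisfies*
$$\mathcal F(M^*,\widehat M)\le n^{o(1)}\Big\{\frac nN+\frac1{\sqrt N}+\frac nN\big(n\max\{\lambda_0^7,\lambda_0^{11}\}\big)^{1/61}\Big\}.$$
*The $o(1)$ term is uniform in $N$ and $M^*$.*

**Example: the four regimes.** Up to a factor $n^{o(1)}$, the bound reads as follows.

| Sample size | Theorem 3.1 | Minimax rate |
|---|---|---|
| $n\le N\le n^{13/7}$ | $n/N$ | $n/N$ |
| $n^{13/7}\le N\le n^2$ | $n^{48/61}N^{-54/61}$ | $n/N$ |
| $n^2\le N\le n^{80/39}$ | $n^{40/61}N^{-50/61}$ | $N^{-1/2}$ |
| $n^{80/39}\le N\le n^4$ | $N^{-1/2}$ | $N^{-1/2}$ |

At $N=n^2$ the rate is $n^{-60/61+o(1)}$, for SST matrices in particular. ♣

The theorem extends to $n_1\times n_2$ matrices with $n_2\le n_1\le N\le n_1n_2$. Cover the rows by $\lceil n_1/n_2\rceil$ sets of size $n_2$ and treat each square separately. The expected normalized error is then at most
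$$n_2^{o(1)}\,\frac{n_1}N\Big(1+n_2\Big(\frac N{n_1n_2}\Big)^7\Big)^{1/61}.$$

## 4 Discussion

Theorem 3.1 confines any polynomial gap to the window $n^{13/7}<N<n^{80/39}$ and bounds it by $n^{1/61+o(1)}$. We do not close the gap, and we do not claim that the exponent $1/61$ is optimal.

The estimator is assembled from $n^{o(1)}$ isotonic fits, so it need not belong to $\mathbb C^{\sf r,c}_{\sf Perm}$. Its subpolynomial factors are also far too large for practical use. A simple, proper estimator with the same rate would be of interest.

## Appendix A. Proofs of main results

Write $M=M^*$, and assume without loss of generality that $M\in\mathbb C_{\sf BISO}$. The algorithm creates $e^{O(p^6)}$ classes and uses $e^{O(p^6)}\le T$ batches.

We invoke polynomially many probabilistic bounds. Conditionally on the earlier batches, each fails with probability $n^{-\omega(1)}$. We work on the event that all of them hold.

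### A.1 Preliminary lemmas

We use three published results.

**(F1)** By [MPW20, Lemma A.1], for fixed $A$ and with probability at least $1-4e^{-t}$,
$$|\langle Y-M,A\rangle|\le C\big(\|A\|_F\sqrt{t/\lambda}+\max_{i,c}|A_{ic}|\,t/\lambda\big).$$

**(F2)** Let $S_i$ be polynomially many independent random matrices of polynomial size. Suppose that each $\|S_i\|$ has $L^{\log^2n}$ norm at most $B$, and that $\|\sum\mathbb ES_iS_i^\top\|$ and $\|\sum\mathbb ES_i^\top S_i\|$ are at most $v$. Then $\|\sum(S_i-\mathbb ES_i)\|\le C(\sqrt v+B)\log^2n$ with probability $1-n^{-\omega(1)}$. This follows from [CGT12, Theorem A.1] by symmetrization, dilation and Markov's inequality.

**(F3)** Consider an isotonic fit in Step 4 of Algorithm 1 whose longer side is $m$. By [MPW20, Proposition 3.3], with probability at least $1-m^{-m}$ its squared Frobenius error is $\lesssim n/\lambda+n/\sqrt\lambda+e_{\sf r}+e_{\sf c}$. Here $e_{\sf r}$ and $e_{\sf c}$ are the squared Frobenius distances between the correctly ordered submatrix and its versions with the estimated row order and column order.

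**Lemma A.1.** *If the rows of $X$ form a chain of length at most $n$, then*
$$\sum_{l>k}s_l(X)^2\le\frac{C\|X\|_F^2\log^2n}k,\qquad s_k(X)^2\le\frac{C\|X\|_F^2\log^2n}{k^2}.$$
*If $P$ is a projection of rank $k$, the polygonal path through the projected rows has length at most $\sqrt k$ times the diameter of the chain.*

*Proof.* Consider the rows of the upper half whose rank from the top lies in $[2^g,2^{g+1})$. Their diameter $d$ is at most the distance between any of the top $2^g$ rows and any of the bottom $2^g$ rows. Hence $2^gd^2\le C\|X\|_F^2$.

Cut this group into at most $k$ intervals of nearly equal size. Increments of a chain have non-negative inner products, so the squared diameters of the intervals sum to at most $d^2$. Replacing each interval by its mean therefore costs at most $C\|X\|_F^2/k$. Doing this for every group in both halves gives an approximation of rank $O(k\log n)$. This proves the first bound, and the second follows.

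The projected path has length at most $\sum_J\operatorname{range}_J\sqrt{P_{JJ}}$, where $\operatorname{range}_J$ is the range of coordinate $J$. Cauchy–Schwarz gives the last claim. ∎

**Lemma A.2.** *Consider a feature map of dimension $K$ on at most $a$ rows, and let $\xi$ be the matrix with rows $y_i-\mu_i$.*

*(a) We have $\mathrm{Id}\preceq\operatorname{Cov}(y_i)\preceq C\,\mathrm{Id}$. A multilinear form $Z$ in $m$ independent copies of $y_i$ satisfies $\|Z\|_{L^t}\le(Ct)^m\|Z\|_{L^2}$ for $t\ge2$.*

*(b) For fixed $X$, we have $\|\xi^\top X\|_F^2\le K\|X\|_F^2\log^Cn$. Also, $\|\xi\|^2\le(a+K)\log^Cn$.*

*(c) The estimated Gram matrix has error at most $(\sqrt{K(a+\mathsf V)}+K)\log^Cn$ in operator norm, where $\mathsf V=\sum_i|\mu_i|^2$. The same holds after centering, with $\mathsf V$ the scatter.*

*Proof.* By (F1) and $\lambda b\ge1$, we have $\|\langle z,y_i-\mu_i\rangle\|_{L^t}\le Ct|z|$. The added Gaussian makes the variance at least $|z|^2$. This proves (a) for $m=1$, and Minkowski's integral inequality gives the general case by induction.

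Part (b) follows from (F2), applied entrywise for the first claim. For (c), bound the two cross terms by (b) and the product of the two noises by (F2). Centering adds a term of size at most $K\log^Cn$. ∎

### A.2 Proof of Theorem 3.1

We first state three lemmas, whose proofs are deferred to Section A.4. For a large sub-cell $I'$ and a column cell $J$, put
$$\mathsf m(I',J)=|J|\sum_{i\in I'}(\bar M_{iJ}-\bar M_{I'J})^2 .$$
Every statement about rows also holds for columns.

**Lemma A.3 (splitting).** *Every class is listed in the correct order, and the following hold in each round.*

*(a) Each feature map of Subroutine 1 has at most $CTH$ coordinates. An admissible run is marked whenever its true increment is at least $h/(8T)$.*

*(b) On each sub-cell, each such map has scatter at most $T^C(a+H)$. Its normalized sum over linked cells varies by at most $4T^3$.*

*(c) $\sum_{I',J}\mathsf m(I',J)\lesssim n/\lambda+n/\sqrt\lambda$.*

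*(d) Each layer at least halves $\mathcal E$. It has $W\lesssim\min(n,Ha,Hb)$, and $\lesssim n/a$ row nodes. At each node, $\sum_i|\mu_i|^2\lesssim a$, where the sum is over the whole sub-cell.*

*(e) All but a fraction $1/T$ of the rows of a large sub-cell have $|\mu_i|\le\tau$ at every node, and these rows are never removed.*

Fix a round and a pair of families. Let $I^\circ$ denote the survivors of a large sub-cell. Let $\mathcal L$ be $\lambda/n$ times the sum of the scatters of all blocks $M_{I^\circ J^\circ}$ for this pair of families. Removals can only decrease $\mathcal L$.

**Lemma A.4 (corners).** *Either $\mathcal L\lesssim1+\sqrt\lambda$, or the following holds after possibly transposing, and possibly replacing $M$ by $1-M$ with both orders reversed.*

*There are dyadic $H\le\min(a,b)$, $u$ and $w$ with $u/a\le w/b$, and a set $\mathcal A$ of edges of the graph at level $h$, such that $\lambda h^2uw|\mathcal A|/n\gtrsim\mathcal L$. For each edge in $\mathcal A$,*
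$$\sum_{c\in S_J}(M_{ic}-M_{i'c})\ge hw/4\qquad(i\in S_I,\ i'\in S_I^-).\tag{1}$$
*Here $S_I$ is the set of the top $u$ rows of $I^\circ$, $S_I^-$ is the lower half of $I^\circ$, and $S_J$ is the set of the top $w$ columns of $J^\circ$.*

**Lemma A.5 (clearing).** *Consider a node at which $\mathbb R^K$ has been cleared once. Let $\rho\le1$, $F\ge1$ and $Q\ge1$, with $K\lesssim Q\lesssim\rho^2a$. Let $\dim V\lesssim j$ and $k=\min\{j,(\rho F)^{-1/2}\}$. Suppose that, for some $m\in\{2,3\}$,*
$$k^m\le QF^{2m},\qquad k^3\le\rho Q^3F^{6m+8}.\tag{2}$$
*After $V$ is cleared, every unit $z\in V$ and every set $S$ of at most $\lceil\rho a\rceil$ survivors satisfy*
$$\sum_{i\in S}\langle z,\mu_i\rangle^2\lesssim\rho aF .\tag{3}$$
*If $V=\mathbb R^K$, then also $\sum_{i\in S}|\mu_i|^2\lesssim\rho aF$.*

The main step is the following proposition, proved in Section A.3.

**Proposition A.6.** *After peeling, $\mathcal L\le n^{o(1)}L_0$, where*
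$$L_0=\max\{1,\sqrt\lambda,(n\lambda^7)^{1/61},(n\lambda^{11})^{1/61}\}.$$

We deduce the theorem. By Lemma A.3(e), in each round a row either survives in a large sub-cell or sees its cell shrink by a factor $T$. The latter happens at most $p^3$ times. Hence, for every entry, there is a round in which both its row and its column survive in large sub-cells.

The partitions are nested, and refinement decreases scatter. The total scatter of the final blocks is therefore at most $n^{1+o(1)}L_0/\lambda$.

Within a class, the estimated order differs from the true one only inside cells. Thus $e_{\sf r}$ and $e_{\sf c}$ are each at most four times the scatter of the blocks concerned. Sum (F3) over the $n^{o(1)}$ pairs of classes, using (F1) for the clipped ones. Since $\lambda=\lambda_0n^{-o(1)}$, dividing by $n^2$ proves the theorem. ∎

### A.3 Proof of Proposition A.6

The argument is deterministic on our event. Suppose the claim fails. Then there are $\varepsilon>0$ and a sequence of instances and outcomes, with $n\to\infty$, for which the final $\mathcal L$ is at least $n^\varepsilon L_0$. In this section only, $\lesssim$ hides arbitrary factors $n^{o(1)}$ along this sequence.

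Since $\mathcal L\le n^C$, some epoch fails to halve it. Apply Lemma A.4 at the end of that epoch. Each edge is present but not deferred in exactly one layer of the epoch. At the cost of a logarithmic factor, we restrict $\mathcal A$ so that this layer is the same for all its edges.

In this layer, define
$$\rho=\frac wb,\quad D=\frac{a|\mathcal A|}n,\quad\sigma=\frac{|\mathcal E|}{|\mathcal A|}=\frac W{bD},\quad L=\frac{\lambda h^2uwD}a,\quad Q=\frac{L\sigma H}\lambda .$$
Then $\mathcal L\lesssim L$ throughout the epoch. Since $u/a\le\rho$, we have $\rho^2W\ge QH$. Lemma A.3(d) gives
$$\rho^2\min(a,b)\gtrsim Q,\qquad QH/\rho^2\lesssim n.\tag{4}$$

At a row node $I$, let $\chi$ be the indicator of the edges in $\mathcal A$, and let $D_I$ be their number. Some node has $D_I\gtrsim D$. At any such node, put
$$v=\sqrt{u/(\rho a)}\,\big(\operatorname{avg}_{S_I}\mu_i-\operatorname{avg}_{S_I^-}\mu_i\big).$$
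By (1),
$$v\gtrsim\sqrt{L/D}\,\chi,\qquad|v|^2\gtrsim L.\tag{5}$$
The average over $S_I^-$ has norm $\lesssim1$, by Lemma A.3(d). Therefore (3) implies
$$|P_Vv|^2\lesssim F,\tag{6}$$
where $P_V$ is the projection onto $V$.

Let $\alpha^2=\lambda h^2w^2/b$, so that $L\le\alpha^2D$. The sum test in Step 2 of the layer and (1) give $\alpha^2D_I^2\lesssim K$. If $W<b$, then $K=1$ and $D<1$, which forces $L\lesssim1$. Hence $W\ge b$, and $L\lesssim K/D\lesssim\sigma$.

Pass to a subsequence along which the following exponents converge:
$$n=L^{\nu+o(1)},\quad\lambda=L^{\eta+o(1)},\quad H=L^{\kappa+o(1)},\quad\sigma=L^{1+x+o(1)},\quad\rho=L^{-r+o(1)}.$$
Put $s=2+x-\eta$ and $q=s+\kappa$, so that $Q=L^{q+o(1)}$. We have
$$x\ge0,\quad\eta<2,\quad s>0,\quad2r+q+\kappa\le\nu<61-\max(7\eta,11\eta).\tag{7}$$
It suffices to check (2) for the limiting exponents, since $F$ may be multiplied by $n^{o(1)}$. In particular, (3) holds with $F=L^f$ for a cleared subspace of dimension $\lesssim L^j$ whenever
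$$f\ge0,\qquad2j\le q+4f,\qquad3j+r\le3q+20f.\tag{8}$$

#### A.3.1 Consequences of clearing the whole space

Put $e=\min\{(\kappa-s)/4,(r-q)/5\}$. We claim that, for some $f_*\in(0,1)$, Lemma A.5 applies to the whole space, at both row and column nodes, with $F=L^f$ for every $f\ge\max(e,f_*)$.

The exponent of $k$ is $\min\{\kappa,(r-f)/2\}$. Thus $f\ge e$ gives the first condition in (2) for $m=2$.

- If $r<3s+20$, then $3\kappa+r<3q+20$. This gives the second condition for $m=2$.
- If $r\ge3s+20$, note that (7) implies $\nu<8s+45$ and $\nu<7s+47$. Hence $2\kappa\le\nu-s-2r<s+5$ and $r<3s+23.5$. So $3\kappa<q+5$ and $3\kappa+r<3q+23.5$, which give both conditions for $m=3$.

This proves the claim. If $e<1$, we may take $f<1$, and then (5) contradicts (6). Hence $e\ge1$.

If $W<a$, then $\rho^2a\ge QH$. Repeating the argument at row nodes with $QH$ in place of $Q$ removes the requirement $f\ge e$, and gives the same contradiction. Hence $W\ge\max(a,b)$.

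Writing $E=L^e$, we conclude that
$$\sum_{i\in S}|\mu_i|^2\lesssim\rho aE,\qquad\sum_{c\in S_J}|\mu_c|^2\lesssim wE\tag{9}$$
at all row and column nodes, for every set $S$ of at most $\lceil\rho a\rceil$ survivors of Step 2. Here we set $S_J=\emptyset$ for sub-cells that meet no edge of $\mathcal A$.

By the definition of $e$, we have $q\ge2s+4e$ and $r\ge q+5e$. Substituting in (7) gives
$$\begin{gathered}q\ge4+2x+4e-2\eta,\qquad r<27.5-1.5x-4e-\max(2\eta,4\eta),\\7x+26e<47-4\max(\eta,0).\end{gathered}\tag{10}$$
In particular $x<3$. By (4) and $r\ge q+5$, we also have
$$\min(a,b)\ge H^3,\qquad\rho L\le\epsilon_0:=\sqrt{H/Q}=L^{-s/2+o(1)}.\tag{11}$$

#### A.3.2 A non-negative matrix at each node

At a row node $I$, define $\varphi_i\in\mathbb R^K$ and a $K\times K$ matrix $\Phi_I$ by
$$\varphi_{iJ}=\frac{\sqrt{\lambda/b}}{\rho a}\sum_{c\in S_J}M_{ic},\qquad\Phi_I=\frac1a\sum_{i'<i}(\mu_i-\mu_{i'})(\varphi_i-\varphi_{i'})^\top=\frac{|I^\circ|}a\sum_i\mu_i(\varphi_i-\bar\varphi)^\top .$$
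The sums and the mean $\bar\varphi$ are over the current survivors, while the sets $S_J$ stay fixed. The matrix $\Phi_I$ is entrywise non-negative, and it decreases entrywise when rows are removed. Keeping only the pairs in $S_I\times S_I^-$ and using (1) gives
$$\Phi_I\gtrsim\sqrt{L/D}\;v\chi^\top.\tag{12}$$

The next lemma is proved in Section A.4.

**Lemma A.7 (pooling).** *For each call of Subroutine 4 on the row nodes of this layer, there are numbers $t_I\ge1$ with $\sum_It_I\lesssim n/a$ such that, for all $I$ and $k$,*
$$\|P_{>k}\Phi_I\Omega_I\|_F^2\lesssim t_I^2\Big(\frac{jL}{\rho k^4}+\sqrt j\,\epsilon_0\Big).$$
*Here $j$ is the number of columns of $\Omega_I$, and $P_{>k}$ projects away from the first $k$ returned vectors.*

We also need upper bounds on $\Phi_I$. Let $\mu_{cI}$ be the feature of column $c$ on the edge $(I,J)$. Monotonicity and the triangle inequality give
$$\sum_{i\in I^\circ}|\varphi_{iJ}-\bar\varphi_J|\lesssim\delta_{IJ}:=\sqrt{\frac ba}\operatorname*{avg}_{c\in S_J,\,c'\in J}|\mu_{cI}-\mu_{c'I}|+\frac1a\sum_{i\in I}|\mu_{iJ}-\bar\mu_J| .$$
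To see this, write $M_{ic}-\bar M_{IJ}=(M_{ic}-\bar M_{iJ})+(\bar M_{iJ}-\bar M_{IJ})$. On the right, $I$ and $J$ are the whole sub-cells, so the bound holds in every pass. An empty average is zero.

By (9) and Lemma A.3(d), $\sum_I|\delta_I|^2\lesssim(n/a)E$. Next, differences in a chain have constant sign. The column sum test and Lemma A.3(d) therefore give $\operatorname{avg}_{c'}\|\mu_c-\mu_{c'}\|_1\lesssim\sqrt{K'}$ for surviving $c$. Since $K'\le2Kb/a$, it follows that $\sum_I\langle\delta_I,g_0\rangle\lesssim n/a$.

Redefine $t_I$ as the sum of $|\delta_I|^2/E$, $\langle\delta_I,g_0\rangle$, and the numbers from Lemma A.7 over all calls. Then $\sum_It_I\lesssim n/a$, while $\sum_ID_I=Dn/a$. So some node has $D_I\gtrsim t_ID$. Fix this node and write $\Phi=\Phi_I/t_I$.

Suppose (3) holds for $V$. Take a unit $z\in V$ and $g\ge0$. In the sum defining $z^\top\Phi_Ig$, separate the set $S$ of the $\lceil\rho a\rceil$ rows with largest $|\langle z,\mu_i\rangle|$.

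The other rows contribute $\lesssim\sqrt F\langle\delta_I,g\rangle$. On $S$, use the entrywise bound $|\varphi_{iJ}-\varphi_{i'J}|\le|\mu_{iJ}-\mu_{i'J}|/(\rho a)$. By Cauchy–Schwarz and (9), these rows contribute $\lesssim\sqrt{FE}\,|g|$. For $g=g_0$, the row sum test improves this to $\sqrt F$. Splitting a general $g$ into its positive and negative parts, we obtain
$$|P_V\Phi g_0|^2\lesssim F,\qquad\|P_V\Phi\|^2\lesssim FE,\qquad\|\Phi\|\lesssim E.\tag{13}$$

For each pass, define $z_1=\Phi g_0$ and $z_2=\Phi\Delta z_1$, using the survivors at its start. No edge of $\mathcal A$ is deferred, so (5) and (12) give
$$z_1\gtrsim\beta_1v,\quad z_2\gtrsim\beta_2v,\qquad\text{where }\beta_1^2=L/\sigma,\quad\beta_2^2=L^3/\sigma .$$
For any projection $P$, we have $\beta_m|v|^2\lesssim\langle z_m,v\rangle\le|z_m||Pv|+|P^\perp z_m||v|$. If (3) holds for $V$ after the pass, then (5) and (6) yield
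$$\beta_m^2\lesssim|z_m|^2F/L^2+|P_V^\perp z_m|^2/L\qquad(m=1,2).\tag{14}$$

Both vectors decrease entrywise from pass to pass, and their norms lie in $[n^{-C},n^C]$. We can therefore fix a pass such that their values $z_m^+$ in the next pass satisfy $|z_m^+|\ge|z_m|/2$ for $m=1,2$. Then $|z_m|^2/4\le\langle z_m^+,z_m\rangle$, and hence
$$|z_m|\le4\big(|P_Vz_m^+|+|P_V^\perp z_m|\big).\tag{15}$$
Clearing controls the first term, through (13). Pooling controls the second.

#### A.3.3 The contradiction

The inequalities (10) and $e\ge1$ imply
$$\begin{gathered}r-2q<7.5-5.5x,\qquad7r-12q<68.5-34.5x,\qquad r+4\eta<23.5-1.5x,\\5r-8q<105.5-23.5x-52e,\qquad31r-48q<660.5-142.5x-316e.\end{gathered}\tag{16}$$
The terms in $\eta$ drop out because $2\theta\eta\le\max(2\eta,4\eta)$ for $\theta\in[1,2]$. Below, dimensions are rounded up to dyadic numbers.

**Case 1: $x\le4/3$.** Take $f=1-x/2$ and $j=(r+x)/4$. The last two conditions in (8) become
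$$r-2q\le8-5x,\qquad7r-12q\le80-43x.$$
Both hold strictly, by (16). They still hold after we slightly decrease $f$ and slightly increase $j$.

Let $V=V^{(1)}_{L^j}$. By Lemma A.7, $|P_V^\perp z_1|^2\lesssim L^d$ with $d=\max(1+r-4j,-s/2)$. We have $d<1-x$, using $x+\eta<4$ for the second term.

By (13) and (15), $|z_1|^2\lesssim L^{\max(f,d)}$. Now (14) gives
$$-x\le\max\{\max(f,d)+f-2,\ d-1\}<-x,$$
a contradiction.

**Case 2: $4/3<x<3$.** We first bound $z_1$. Put
$$f_0=\tfrac3{16}(3-x),\qquad j_1=(r+1-f_0)/4.$$
For this pair, (8) becomes $r-2q\le9f_0-1$ and $7r-12q\le83f_0-3$. Both follow from (16); by linearity it suffices to compare at $x=4/3$ and $x=3$. Lemma A.7, (13) and (15) then give $|z_1|^2\lesssim L^{f_0}$.

Next we bound the part of $z_2$ outside $V^{(2)}_k$. Expand $z_1$ in the basis $o_1,o_2,\dots$, and cut the expansion at the first dyadic $j$ with $L/(\rho j^4)\le\epsilon_0$.

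The remainder has squared norm $\lesssim\epsilon_0$. By (13), its image under $\Phi\Delta$ has squared norm $\lesssim E^2\epsilon_0$.

Before the cut, the component with indices in $(j/2,j]$ has squared norm $\lesssim\min\{L^{f_0},L/(\rho j^4)\}$. Apply Lemma A.7 to its image, with weights $\Delta[o_1\cdots o_j]$. The resulting bounds are largest at $j=L^{j_1}$. For $V=V^{(2)}_{L^{j_2}}$, we get $|P_V^\perp z_2|^2\lesssim L^d$, where
$$d=\max\Big\{f_0+j_1+1+r-4j_2,\ \ f_0+\frac{j_1-s}2,\ \ 2e-\frac s2\Big\}.\tag{17}$$

Choose
$$j_2=(f_0+j_1+r+x-2)/4,\qquad f_1=(4-x-e-f_0)/2 .$$
Clearly $f_1<1$. By (10), $e<1+7(3-x)/26$, so $f_1>0$. For the pair $(j_2,f_1)$, condition (8) becomes
$$5r-8q\le71-20x-16e-19f_0,\qquad31r-48q\le661-172x-160e-169f_0 .$$
By (16), these hold strictly provided that
$$34.5+19f_0\le3.5x+36e,\qquad29.5x+169f_0\le0.5+156e .$$
Both are true, because $4/3<x<3$, $f_0<5/16$ and $e\ge1$. We may therefore slightly increase $j_2$ and slightly decrease $f_1$.

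After this change, each term in (17) is less than $3-x$:

- The first term equaled $3-x$ before $j_2$ was increased.
- For the second, we need $r+4\eta<31-4x-7f_0$. This follows from (16) and $7f_0\le2.5(3-x)$.
- For the third, we need $x+4e+\eta<8$. By (10), the left side is less than $(94-x+5\max(\eta,0))/13<8$.

Thus $d<3-x$. By (13), $|P_Vz_2^+|^2\lesssim L^{f_1+e}|z_1|^2$. So (15) gives $|z_2|^2\lesssim L^{\max(f_0+f_1+e,\,d)}$. Finally, (14) gives
$$2-x\le\max\{f_0+2f_1+e-2,\ d+f_1-2,\ d-1\}<2-x .$$
This contradiction proves the proposition. ∎

### A.4 Proofs of lemmas

#### A.4.1 Proof of Lemma A.3

The true score is non-decreasing in the row index, and its noise is at most $T^3$. Distinct bins of equal parity are therefore correctly ordered. Within a bin, the true score varies by at most $4T^3$, and so does each of its summands, since all are monotone.

**Part (a).** By (F1) and admissibility, the increments are estimated with error at most $h/(32T)$. The true increments are non-negative and sum to at most $6$. Both claims follow.

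**Part (b).** Suppose a piece has scatter $\mathsf V$ and centered Gram matrix $G$. The scatter orthogonal to the estimated eigenvectors is at most $\sum_{l>T}s_l(G)+2T\|\widehat G-G\|$. Along these eigenvectors, a new piece has scatter at most $16T^6a$, because differences of rows have constant sign.

By Lemmas A.1 and A.2, each new piece has scatter at most $\mathsf V/\sqrt T+T^C(a+H)$. Initially $\mathsf V\le n^C$, so $Cp^3$ iterations suffice. The linked sum is one of the summands of the score.

**Part (c).** Fix a pair of families, and put $d_{iJ}=\bar M_{iJ}-\bar M_{I'J}$ for $i\in I'$. The row cells are ordered, so $\sum_{I'}\sum_{i\in I'}|d_{iJ}|\le a$ for each $J$. The terms with $|d_{iJ}|\le2/(a\sqrt\lambda)$ thus contribute at most $2n/\sqrt\lambda$.

Now fix $I'$ and a dyadic $H\le a\sqrt\lambda$, and consider the terms with $h\le|d_{iJ}|<2h$. Call a run *calm* if both neighboring runs exist and are full, and $J\mapsto\bar M_{I'J}$ varies by at most $h/2$ over the three runs. At each scale $\ell$, at most $CH$ runs are not calm.

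Assign $J$ to the smallest scale at which its run $\mathcal B_g$ is not calm. A given row and run then contribute at most $4h^2\ell b$. An inadmissible scale contributes at most $CHa\ell bh^2\lesssim(a+H)/\lambda$.

At an admissible scale, $\mathcal B_g$ and its neighbors are marked. Indeed, away from the ends, their increments are at least $h/2$ on $I'$, and hence at least $h/(2T)$ on $I$.

If $\ell>1$, the run of $J$ at scale $\ell/2$ is calm. Since row $i$ is monotone, $|d_{iJ'}|\ge h/2$ throughout one of the two adjacent runs at that scale. If $\ell=1$, we use $J$ itself. Differences of rows have constant sign, so in both cases
$$h^2\ell b\le\frac C\lambda\sum_{|g'-g|\le1}\operatorname*{avg}_{i'\in I'}(\mu_{ig'}-\mu_{i'g'})^2 .$$
Summing over $i$ and $g$ and using (b) again gives $\lesssim(a+H)/\lambda$. There are $\lesssim n/a$ large sub-cells and $\lesssim1$ pairs of families, which proves (c).

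**Parts (d) and (e).** There are at most $2Tn/a$ large row sub-cells. By (a), $|\mathcal E|\le T^CHn/\max(a,b)$. This gives the bounds on $W$ and on the number of nodes, with factors $T^C$.

Each value of $j$ in each pass defers at most $K/\Lambda$ edges per node, and none if $K=1$. So fewer than half the edges are deferred.

Distances between rows in a node's feature map are at most those in the corresponding map of Subroutine 1 with $\ell=1$. Since $H\le a$, the scatter at a node is at most $T^Ca$, and the centering error is at most $T^C$. This proves (d).

Take $C_0$ large. By (b) and Markov's inequality, all but a fraction $1/T$ of the rows have average squared distance at most $\tau^2/4$ to the rows of their sub-cell, in all the maps with $\ell=1$ and $H\le a$. These rows have $|\mu_i|\le\tau$ at every node, so they pass the linear tests.

For the tensor test, let $C_i=\mathbb E\widehat\Psi_i\widehat\Psi_i^\top$. The test statistic has $L^2$ norm $\|C_i\|_F$. For these rows, $\|C_i\|_F\le(C+\tau^2)^l\sqrt{R'}$. By Lemma A.2(a), they are not removed. ∎

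#### A.4.2 Proof of Lemma A.4

Fix a non-constant block $I^\circ\times J^\circ$. Let $m_0$ be the entry in its median row and median column. Let $N_\pm(h)$ count the entries with $\pm(M_{ic}-m_0)\ge h$. Choose the sign and the dyadic $h$ that maximize $h^2N_\pm(h)$, and assume by symmetry that the sign is $+$.

The scatter of the block is $\lesssim h^2N_+(h)+ab\,n^{-6}$. The second term is negligible, as are the blocks with $h<n^{-3}$.

The entries counted by $N_+(h)$ form a staircase. If its row lengths are $w_1\ge w_2\ge\cdots$, then $N_+(h)\le C\log n\cdot\max_llw_l$. So it contains a top corner with dyadic sides $u,w$ and $N_+(h)\le Cuw\log n$. It remains to account for $h^2uw$. By symmetry, assume $u/a\le w/b$.

By maximality, $N_+(h/2)\le4N_+(h)$. Hence at most $Cu\log n$ rows have more than $w/2$ entries of size at least $m_0+h/2$, and these are the top rows. If $Cu\log n\le|I^\circ|/4$, then (1) follows.

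Otherwise $u\gtrsim a$ and $w\gtrsim b$. For independent uniform entries $(i,c)$ and $(i',c')$ of the block,
$$h\lesssim\mathbb E|M_{ic}-M_{i'c'}|\le\mathbb E|M_{ic}-M_{i'c}|+\mathbb E|M_{i'c}-M_{i'c'}| .$$
By monotonicity, this implies $abh^2\lesssim\mathsf m(I',J)+\mathsf m(J',I)$, where $I,J$ are the parent cells. By Lemma A.3(c), such blocks contribute $\lesssim1+\sqrt\lambda$ to $\mathcal L$.

We discard three further kinds of blocks.

**Blocks with a small increment.** Write $J=J_g$ in its family. Suppose that $J$ is not among the first or last four cells, and that $\bar M_{IJ_{g+3}}-\bar M_{IJ_{g-3}}<h/(8T)$. The corresponding increment over $I^\circ$ is then at most $h/4$.

The top $u$ rows have $\bar M_{iJ_{g+3}}\ge m_0+h$, and the lower half have $\bar M_{iJ_{g-3}}\le m_0$. One of these two groups is at distance at least $h/4$ from the relevant mean over $I^\circ$. Hence $h^2uw\lesssim\mathsf m(I',J_{g+3})+\mathsf m(I',J_{g-3})$, and Lemma A.3(c) applies again. The same argument works for columns.

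**Inadmissible blocks.** At each level $h$, there now remain $\lesssim Hn/\max(a,b)$ blocks. Their total scatter is $\lesssim hn\min(a,b)$. If $\lambda\min(a,b)<1$ or $\lambda abh^2<T^3$, this is $\lesssim n/\lambda+n/\sqrt\lambda$. Otherwise their parents are linked, by Lemma A.3(a).

**Blocks with $H>\min(a,b)$.** Let $\mathcal A$ be a set of remaining blocks with common $h,u,w$, sign and orientation. Put $\alpha^2=\lambda h^2w^2/b$. By (1) and Lemma A.3(b), a row sub-cell whose parent has $d$ links meets $\lesssim\sqrt d/\alpha$ blocks of $\mathcal A$. By Cauchy–Schwarz,
$$\frac{\lambda h^2uw|\mathcal A|}n\le\frac{\alpha^2a|\mathcal A|}n\lesssim\alpha\sqrt{\frac{Ha}{\max(a,b)}}\le\sqrt{\lambda h\min(a,b)}\le\sqrt\lambda .$$

Among the blocks that are left, the pigeonhole principle selects common values of $h,u,w$, sign and orientation. ∎

#### A.4.3 Proof of Lemma A.5

**What survival implies.** By Lemma A.2(a) and the Paley–Zygmund inequality, the test statistic exceeds $\|C_i\|_F/2$ in absolute value with probability at least $C^{-l}$. Every survivor therefore satisfies
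$$\|C_i\|_F\lesssim\sqrt{R'},\qquad\operatorname{tr}C_i\lesssim R',\qquad|\Psi_i|^2\lesssim\sqrt{R'}.\tag{18}$$

Write $\psi_i=A_1\mu_i$, and view $A$ as acting on $\psi_i^{\otimes l}$. Let $S=(\mathrm{Id}+\psi_i\psi_i^\top)^{1/2}$. Then $\|AS^{\otimes l}\|^2\le\|C_i\|$, $|S^{-1}\psi_i|\le1$ and $\|S^{-1}\|\le1$. If $|\psi_i-\psi_{i'}|\le1$, telescoping gives $|\Psi_i-\Psi_{i'}|\le l2^l\|C_i\|^{1/2}|\psi_i-\psi_{i'}|$. For larger distances we use (18). Thus, for all survivors,
$$|\Psi_i-\Psi_{i'}|^2\lesssim\sqrt{R'}\,|\psi_i-\psi_{i'}|^2.\tag{19}$$

**One compression.** Consider band $k$, and assume $R\ge C\log n$. Divide the rows into *light* and *heavy* rows, and suppose that $\sum_{\rm heavy}(1+|\mu_i|^2)\lesssim U$. If there are light rows, suppose also that $l\le p$, that they have $|\mu_i|\le n^{3/p^2}$, and that $\sum_{\rm light}|\psi_i|^2\lesssim a/k$.

Let $\gamma_l$ be the operator norm of $\sum_i\Psi_i\Psi_i^\top$ on the directions discarded at degree $l$. We claim that
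$$\gamma_l\lesssim\frac{a+Uk\sqrt{R'}}{R^3}+\sqrt{R'(a+U\sqrt{R'})}+R',\qquad R'\le\min(k^l,Rk).\tag{20}$$
The last two terms bound the estimation error, by (F2), (18), Lemma A.2(a), and $\|C_i\|\lesssim1$ on light rows. It remains to bound the $(R+1)$-th eigenvalue.

By Lemma A.1, the light $\psi_i$ lie on a path of length $\lesssim\sqrt k$. Cut it into $R/4$ pieces of equal length, and represent each piece by its row with smallest $|\psi_i|$. Since $l\ge2$, replacing $\Psi_i$ by its representative costs $\lesssim|\psi_i|^2k/R^2$ in squared norm. The total cost is $\lesssim a/R^2$.

Group the heavy rows by the dyadic size $2^g$ of $1+|\mu_i|^2$. A group has $\lesssim U/2^g$ rows, lying on a path of length $\lesssim\sqrt{k2^g}$. Cut the groups into $R/4$ pieces in all. By (19), the total cost is $\lesssim Uk\sqrt{R'}/R^2$.

We have built an approximation of rank at most $R/2$. Dividing its squared error by $R/2$ bounds the eigenvalue, which proves (20).

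**Many compressions.** For a unit $z$ in the band, put $\theta_i=\langle z,\mu_i\rangle$ and $\pi_l(i)=\langle A_lz^{\otimes l},A_l\mu_i^{\otimes l}\rangle$. Then
$$\pi_1(i)=\theta_i,\qquad\pi_l(i)=\theta_i\pi_{l-1}(i)-\epsilon_l(i),\qquad\sum_i\epsilon_l(i)^2\le\gamma_l .$$
By (18), $|\pi_d(i)|\le n$ at any depth $2\le d\le p^2$. If $\theta_i^2\ge F\ge n^{4/d}$, dividing the recursion by $\theta_i^l$ shows that $\sum_{l=2}^d|\epsilon_l(i)|/|\theta_i|^l\ge1/2$. By Cauchy–Schwarz,
$$\sum_i\theta_i^2\mathbf 1\{\theta_i^2\ge F\}\le4d\sum_{l=2}^d\frac{\gamma_l}{F^{l-1}}.\tag{21}$$
Lemmas A.1 and A.2(c) also give the direct bound
$$\sum_i\theta_i^2\lesssim a/k^2+\sqrt{aK}.\tag{22}$$

Such tail bounds pass from bands to arbitrary unit $z\in V$ at a logarithmic cost, by taking for each row its largest band component.

When $V=\mathbb R^K$, they also pass to $|\mu_i|$. Fix a row $i_0$ with $|\mu_{i_0}|\le\tau$. Among the rows above it with $|\mu_i-\mu_{i_0}|\in[\varrho,2\varrho)$, where $\varrho\ge4\tau$, let $i_1$ be the lowest. Let $z$ be the direction of $\mu_{i_1}-\mu_{i_0}$. By the chain property, $\langle z,\mu_i\rangle\ge|\mu_i|/5$ for all these rows. Rows below $i_0$ are treated alike. Hence $O(\log n)$ directions cover all rows with $|\mu_i|\ge5\tau$.

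**The first clearing.** Declare all rows heavy, so that $U=a$, and take $d=p^2$. For $k\le a^{1/8}$, choose $R$ of order $a^{1/5}\log n$. Then $R'\lesssim a^{13/40}$, and (20) gives $\gamma_l\lesssim a^{3/4}$. For larger $k$, use (22). We conclude that
$$\sum_i|\mu_i|^2\mathbf 1\{|\mu_i|>n^{3/p^2}\}\lesssim a^{3/4}+\sqrt{aK}.$$

**Later clearings.** We can now take $U=a^{3/4}+\sqrt{aK}$ and $d=p$. Multiplying $F$ by $\Lambda^4$, we may assume $F\ge n^{4/p}$.

Note that $\sqrt{aK}\lesssim\rho a$. Hence (22) handles the bands with $k>(\rho F)^{-1/2}$, and it gives $\sum_i|\psi_i|^2\lesssim a/k$ for the other bands. For those, choose $R$ of order $\max\{k,(\rho F^2)^{-1/3}\}\log n$.

The first condition in (2) implies $k^2\lesssim QF^4$. Also, $U/(\rho a)\lesssim1+\rho^{-1/2}Q^{-1/4}$. Therefore
$$\frac{a+Uk\sqrt{Rk}}{\rho aR^3}\lesssim F^2+1+FQ^{-1/4}k^{1/2}\lesssim F^2 .$$
Next, $R'\lesssim1/\rho\lesssim\sqrt{a/Q}$, so $U\sqrt{R'}+R'\lesssim a$. Thus $\gamma_l\lesssim\rho aF^2+\sqrt{aR'}$.

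By (2), we have $R'\le k^l\lesssim QF^{2l}$ for $l\le m$, and $R'\le Rk\lesssim QF^{2m+2}\le QF^{2l}$ for $l>m$. In both cases $\gamma_l\lesssim\rho aF^l$. So (21) is $\lesssim\rho aF$. The rows of $S$ with $\theta_i^2<F$ contribute at most $\lceil\rho a\rceil F$, and the lemma follows. ∎

#### A.4.4 Proof of Lemma A.7

The weights satisfy $\|\Omega_I\|\le1$ and $|\Omega_I(J)|^2\lesssim j/K$. Recall that $K,K'\lesssim H$ and $K'a\le2Kb$.

Let $X_I$ be the submatrix of $M$ on the surviving rows of node $I$ and the surviving columns of its neighbors, with every column centered. Put $L_I=\lambda\|X_I\|_F^2/a$. Since $\mathcal L\lesssim L$ throughout the epoch, $\sum_IL_I\lesssim Ln/a$.

**A block-diagonal majorant.** Let $\widetilde Y_I$ be the matrix with rows $\tilde y_i$. Each $Z_c$ has at most $K'$ non-zero blocks. By Cauchy–Schwarz,
$$\Gamma\preceq\bigoplus_IG_I\otimes\mathrm{Id},\qquad G_I=\frac{\Lambda jK'}K\cdot\frac\lambda{ab}\,\widetilde Y_I^\top X_IX_I^\top\widetilde Y_I .$$
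Since $X_I$ is centered, $\widetilde Y_I^\top X_I=\mu^\top X_I+\xi^\top X_I$, where $\mu$ and $\xi$ are the matrices of features and of their noise. Lemma A.1, applied to both factors, gives $s_{2k}(\mu^\top X_I)^2\lesssim a\|X_I\|_F^2/k^4$.

For the noise, apply Lemma A.2(b) to $X_I$ minus its best rank-$k$ approximation. This gives $s_{2k}(\xi^\top X_I)^2\lesssim K\|X_I\|_F^2/k^2$. By (11), $Kk^2\lesssim a$ for $k\le K$, so the noise obeys the same bound as the signal. The leading singular values are bounded in the same way. Hence
$$s_k(G_I)\lesssim jL_I/k^4.\tag{23}$$

**Estimation error.** Suppose $\|\Pi\Gamma\Pi\|\le\gamma$, and condition on $\tilde y$. The errors $\Xi_c$ in the observed vectors $Z_c$ are independent. So are their blocks, since they involve distinct entries of $Y$.

We have $\|\widetilde Y_I\|^2\lesssim a$, and the coordinate tests give $|\tilde y_{iJ}|\lesssim1$. By (F1) and $\lambda a\ge1$, the $L^{\log^2n}$ norm of $|\Xi_c|$ is $\lesssim\sqrt{K'j/b}$. The covariance of its $I$-th block is $\lesssim b^{-1}\mathrm{Id}\otimes\Omega_I(J)\Omega_I(J)^\top$ in the semidefinite order. Thus $\|\sum_{J,c}\mathbb E\,\Xi_c\Xi_c^\top\|\lesssim1$.

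The vectors $Z_c$ of one column node span at most $KK'$ dimensions, so $\sum_{c\in J}|\Pi Z_c|^2\le KK'\gamma$. Applying (F2) to the pure noise term and to the two cross terms gives
$$\|\Pi(\widehat\Gamma-\Gamma)\Pi\|\lesssim\sqrt{K'j/b}+K'j/b+\sqrt{\gamma KK'/b}.$$
Since $b\ge H^3$, the error is at most $\gamma/100$ whenever $\gamma\ge\gamma_0:=\Lambda^C\sqrt{jH/b}$.

**The convex program.** Let $\gamma\ge\gamma_0$. Let $U_I$ be spanned by the eigenvectors of $G_I$ with eigenvalue above $\gamma/100$. By (23), $(\dim U_I)^4\lesssim jL_I/\gamma$.

Let $\Pi_I$ project onto $(V_I+U_I)\cap V_I^\perp$. Splitting a vector along these spaces and their orthogonal complement shows that
$$\Pi\Gamma\Pi\preceq\bigoplus_I2\gamma\,\Pi_I\otimes\mathrm{Id}+\frac\gamma{50}\mathrm{Id}.$$
So $B_I=2\gamma\Pi_I$ is feasible. The algorithm adds at most $10\operatorname{tr}(B_I)/\gamma$ vectors at node $I$, and afterwards $\|\Pi\Gamma\Pi\|\le\gamma/2$.

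By induction, the spaces $V_I(\gamma)$ obtained after level $\gamma\ge\gamma_0$ satisfy
$$\sum_I(\dim V_I(\gamma))^4\lesssim\frac na\cdot\frac{jL}\gamma,\qquad\|\Pi\Gamma\Pi\|\le\gamma .$$

**Returning to $\Phi_I$.** Define $\widetilde\Phi_I$ by replacing $\mu_i$ with $\tilde y_i$ in $\Phi_I$. Then $\widetilde\Phi_I\Omega_I$ is the $I$-th block of $\sum_J\sum_{c\in S_J}Z_c$, multiplied by $|I^\circ|/(\rho a^{3/2})$. This sum has $\lesssim\rho n$ terms. Hence the errors $\operatorname{err}_I(\gamma)=\|P^\perp_{V_I(\gamma)}\widetilde\Phi_I\Omega_I\|_F^2$ satisfy
$$\sum_I\operatorname{err}_I(\gamma)\lesssim\frac na\cdot\frac\gamma\rho .$$
Set
$$t_I=1+\frac{L_I}L+\sum_{\gamma\ge\gamma_0}\Big(\frac{\gamma(\dim V_I(\gamma))^4}{jL}+\frac{\rho\operatorname{err}_I(\gamma)}\gamma\Big),$$
where the sum is over the levels used. Then $\sum_It_I\lesssim n/a$.

Given $k$, take the smallest level $\gamma\ge\gamma_0+t_IjL/k^4$. Then $\dim V_I(\gamma)\le k$ and $\operatorname{err}_I(\gamma)\le t_I\gamma/\rho$. By (4), $\gamma_0/\rho\lesssim\sqrt j\,\epsilon_0$. This is the required bound for $\widetilde\Phi_I$.

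Finally, by Cauchy–Schwarz, Lemma A.2(b), (4) and (11),
$$\|\widetilde\Phi_I-\Phi_I\|_F^2\le\frac\lambda{\rho a^2}\|\xi^\top X_I\|_F^2\lesssim\frac{KL_I}{\rho a}\lesssim\rho L_I\le t_I\epsilon_0 .$$
None of the probabilistic bounds above involves the sets $S_J$. The conclusion therefore holds even though these sets depend on later batches. ∎
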